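# Lower Bounds on the Limiting Error of Truncated Cauchy Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust non-negative matrix factorization (NMF) replaces the squared error by an entrywise loss that down-weights large residuals. Generalization bounds say that the risk of the learned basis approaches the optimum. We show that such bounds cannot be improved to recovery of the true subspace. We fix the loss, the dimension $m$ and the rank $r\le m-2$, add i.i.d. symmetric noise to a rank-$r$ signal of level $S$, and let the sample size tend to infinity.

- Suppose the noise has a finite fourth moment and takes arbitrarily small non-zero values. Every half-quadratic loss with bounded weights that is not quadratic on the range of the noise has worst-case subspace error $\Omega(S^{-2})$. Least squares has error $o(S^{-2})$.
- If the loss is truncated and the noise can reach the truncation point, the worst-case error is $\Omega(S^{-1})$. At rank one, a single sample achieves this order.
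- Under Cauchy noise, with the truncation point at most $0.3$ times the noise scale, there is a three-pixel example whose angular error tends to $45^\circ$ as $S\to\infty$.

The first two orders are matched by upper bounds under explicit conditions.

## 1 Introduction

NMF [2] represents each sample as a non-negative combination of a few non-negative basis vectors. Its squared loss is sensitive to outliers, so many variants penalize each entry by a function that grows more slowly. Examples are the hypersurface cost [3] and the Huber and correntropy losses [4].

Guan et al. [1] introduced Truncated CauchyNMF, whose loss is constant beyond a threshold, and supported it by two analyses. The first bounds the excess risk of the empirical minimizer by $O(\sqrt{\ln n/n})$, where $n$ is the sample size. The second ranks NMF models by the weights they give to large residuals, and puts the truncated loss first. Neither addresses whether the risk minimizer spans the subspace that generated the data.

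In this paper, we show that in general it does not, even without adversarial outliers. Each sample has its own code, which fits part of the noise. With the squared loss, all subspaces of a given dimension absorb the same amount of noise on average. We prove that down-weighting destroys this balance, so the optimal basis moves toward subspaces that absorb more. Truncation adds a stronger effect: a code can abandon a bright pixel at a bounded price in order to fit the noise in dim pixels.

Our contributions are as follows.

1. For symmetric noise with a finite fourth moment and arbitrarily small non-zero values, we show that least squares is the only half-quadratic loss with bounded weights whose limiting error is $o(S^{-2})$ in every dimension (Theorems 1 and 3).
2. We prove an $\Omega(S^{-1})$ worst-case bound for every bounded half-quadratic loss and every symmetric noise law, once $m-r$ is large enough. For noise of unbounded support, $m-r=2$ suffices (Theorem 2).
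3. For tight truncation, we give an example whose error does not vanish as the signal grows (Theorem 4).

Section 2 defines the model and treats general losses. Section 3 treats truncation and gives the upper bounds. Section 4 reviews related work, Section 5 presents the example, and Section 6 concludes. The proofs follow in the supplementary material.

## 2 Half-Quadratic NMF on Noisy Data

Throughout, a *half-quadratic (HQ) loss* is a function $\rho(x)=g(x^2)$, where $g$ is concave and non-decreasing on $[0,\infty)$, $g(0)=0$ and $g'(0)=1$. Thus the weight $g'(x^2)$ is non-increasing in $|x|$ and equals one at zero, as in the robustness analysis of [1]. We write $\rho_\infty=\sup\rho$ and $\Phi(y)=\sum_i\rho(y_i)$.

Up to a constant factor, the Truncated Cauchy loss is
$$\rho(x)=\gamma^2\ln\bigl(1+\min\{x^2,\varepsilon^2\}/\gamma^2\bigr),\tag{1}$$
with scale $\gamma$ and truncation point $\varepsilon$. After normalization, the squared, Cauchy, hypersurface, Huber and correntropy losses are also HQ losses. The unsmoothed $L_1$ loss is excluded because its weight is unbounded.

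The samples are independent copies of
$$v=Ah+e,\qquad A\in\mathbb R_+^{m\times r}.\tag{2}$$
The code $h$ has a fixed law on $[1,2]^r$ that gives probability zero to each hyperplane through the origin. For $r=1$ this allows $h\equiv1$. The entries of $e$ are i.i.d., symmetric, not identically zero, and independent of $h$. We say that $A$ has *signal level* $S$ if its smallest singular value is at least $S$.

For $W\in\mathbb R_+^{m\times r}$, the reconstruction error and the risk are
$$f_W(v)=\inf_{t\ge0}\Phi(v-Wt),\qquad R(W)=Ef_W(v).$$
These remain defined when unbounded noise makes some entries of $v$ negative. The constants $c,C>0$ may depend on $m$, $r$, the loss and the laws of $h$ and $e$, but not on $S$.

### 2.1 Limiting Error

Let $P_W$ be the orthogonal projector onto the column span of $W$. We measure the error by
$$d(A,W)=\|(I-P_W)P_A\|,$$
the sine of the largest angle between a vector of the true subspace and the learned subspace. Matrix norms are spectral.

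A sequence $W_n\ge0$ is *minimizing* if $R(W_n)\to\inf R$. Let $\underline\theta(A)$ and $\overline\theta(A)$ be the infimum and supremum of the limit points of $d(A,W_n)$ over all minimizing sequences. A lower bound on $\underline\theta$ applies to every estimator whose excess risk vanishes, at whatever rate.

***Remark 1.*** For the loss (1), empirical risk minimizers form a minimizing sequence almost surely, and so do minimizers up to $o(1)$. Indeed, $\exp(f_W(v)/\gamma^2)$ is semialgebraic in $(W,v)$. Semialgebraic families have finite VC dimension [15], and a bounded VC-subgraph class satisfies the uniform law of large numbers [16].

### 2.2 Consistency Analysis

For any real matrix $W$, define the error with an unconstrained code, and its mean on pure noise:
$$\varphi_W(y)=\inf_t\Phi(y-Wt),\qquad N(W)=E\varphi_W(e).$$
Both depend only on the span of $W$. The first lemma shows that the signal penalizes a small move away from $A$ at most quadratically.

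**Lemma 1.** *For all $W,y,z$,*
$$\varphi_W(y+z)+\varphi_W(y-z)\le2\varphi_W(y)+2\|z\|^2.$$
*Hence $E\varphi_W(v)\le N(W)+E\|(A-W)h\|^2$, with equality at $W=A$.*

A first-order decrease of $N$ therefore pays for moving away from the truth. The next lemma shows that $N$ must vary. We call a matrix with $r$ columns *generic* if any $r$ of its rows are linearly independent.

**Lemma 2.** *Assume $Ee_1^2<\infty$ and $\Pr(0<|e_1|<x)>0$ for all $x>0$. Assume also one of the following:*

*(i) $\Pr(\rho(e_1)<e_1^2)>0$ and $m\ge r+2$;*

*(ii) $\rho$ is not the squared loss, and $m-r$ exceeds a constant depending on $\rho$ and the noise.*

*Then $N$ is not locally constant on the generic $m\times r$ matrices.*

**Theorem 1.** *Assume the hypotheses of Lemma 2 and $Ee_1^4<\infty$. There is a non-empty open set of positive matrices $W^\circ$, each of which satisfies*
$$\underline\theta(TW^\circ)\ge c/T^2$$
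*for some $c>0$ and all sufficiently large $T$.*

***Remark 2.*** The signal level of $TW^\circ$ is proportional to $T$. For bounded noise and large $T$, the samples are bounded and non-negative, as assumed in [1]. Condition (i) says that the noise reaches the region where the weight is below one. The property used in [1] to certify robustness thus forces inconsistency.

## 3 The Limiting Error of Truncated CauchyNMF

### 3.1 Lower Bound for Bounded Losses

The next result needs no moments, so it covers Cauchy noise.

**Theorem 2.** *Assume $\rho_\infty<\infty$ and $(m-r)\rho(b)>\rho_\infty$ for some $b$ in the support of the noise. There are a positive $(m-r)\times r$ matrix $X^\circ$ and $c>0$ such that, for all sufficiently large $S$,*
$$A=\begin{pmatrix}SI_r\\X^\circ\end{pmatrix}\quad\text{satisfies}\quad\underline\theta(A)\ge c/S.$$
*If the noise is bounded, $X^\circ$ can be chosen so that all samples are non-negative.*

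***Remark 3.*** This $A$ has signal level $S$. For the loss (1), the hypothesis holds for all $m\ge r+2$ if the noise can reach $\varepsilon$. At rank one, a single sample satisfies $d(A,v)\le\|e\|/S$. In the worst case, infinitely many samples therefore give Truncated CauchyNMF no better order in $S$ than one sample has.

### 3.2 Matching Upper Bounds

**Theorem 3.** *As $S\to\infty$, the following hold uniformly over all $A\ge0$ of signal level $S$.*

*(a) If $mE\rho(e_1)<\rho_\infty$, then $\overline\theta(A)=O(S^{-1})$.*

*(b) If $\rho$ is $C^2$ with $\rho''>0$ and $Ee_1^4<\infty$, then $\overline\theta(A)=O(S^{-2})$. The same holds for the untruncated Cauchy loss if the noise is bounded and $\gamma$ is a sufficiently large constant.*

*(c) If $\rho(x)=x^2$ and $Ee_1^4<\infty$, then $\overline\theta(A)=o(S^{-2})$. For bounded noise, $\overline\theta(A)=0$ for all large $S$.*

Table 1 combines these results. Under Cauchy noise of sufficiently small scale, Theorems 2 and 3(a) also give the exact order $S^{-1}$ for the loss (1).

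**Table 1.** Worst-case limiting error under Gaussian noise, for $m\ge r+2$.

| Loss | Error at signal level $S$ |
|---|---|
| Squared | $o(S^{-2})$ |
| Hypersurface cost | $\Theta(S^{-2})$ |
| Truncated Cauchy or correntropy, any parameters | $\Omega(S^{-1})$ |
| The same, with $mE\rho(e_1)<\rho_\infty$ | $\Theta(S^{-1})$ |

***Remark 4.*** Truncation alone can change the exponent. Under uniform noise, with $m\ge r+2$ and a large fixed $\gamma$, the untruncated Cauchy loss has worst-case error $\Theta(S^{-2})$. Truncating the same loss anywhere in the range of the noise raises this to $\Omega(S^{-1})$.

## 4 Related Work

### 4.1 Generalization Bounds for NMF

Maurer and Pontil [5], Gribonval et al. [6] and Liu et al. [7] bound the generalization error of NMF and other coding schemes, and [1] does so for the loss (1). These results compare the learned basis with the risk minimizer. Ours compare the risk minimizer with the generating basis, so no improvement of the rate in $n$ can remove them.

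### 4.2 Incidental Parameters

Neyman and Scott [8] showed that fitting one nuisance parameter per sample can destroy consistency. That is the underlying idea here. Bai [9] characterized when principal components remain consistent with one dimension fixed. Chen et al. [10] derived bias corrections for nonlinear factor models when both dimensions grow.

The closest mechanism appears in Zhang [11], where an invariant likelihood fails when the factor directions are unknown and is repaired by a direction-dependent entropy term. Our function $N$ plays a similar role. We are not aware of an earlier impossibility theorem for the whole HQ class, or of the separation between $S^{-2}$ and $S^{-1}$.

### 4.3 Robust Subspace Fitting

Zamar [12] studied M-estimators based on orthogonal distances, which are consistent under suitable spherically symmetric errors. In that setting, rotation invariance makes the analogue of $N$ constant. Entrywise robust losses lack this invariance. They remain in active use, with further modelling features, in cellwise robust PCA [13] and heteroskedastic matrix factorization [14].

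## 5 An Illustrative Example

Without its hypothesis, Theorem 3(a) can fail completely. Consider noisy copies of an image with two bright pixels and one dim pixel.

**Theorem 4.** *Let $r=1$, $h\equiv1$ and $A=(S,S,x)^T$, with $x\ge0$ fixed. Let $\rho$ be constant on $[\varepsilon,\infty)$. Let the noise have a symmetric density $p$ that is non-increasing on $[0,\infty)$, and assume*
$$E\rho(e_1-2\varepsilon)<E\rho\bigl((e_1-e_2)/\sqrt2\bigr).\tag{3}$$

*(a) We have $\liminf_{S\to\infty}\underline\theta(A)>0$.*

*(b) If $x=0$ and $p$ is strictly decreasing on $[0,\infty)$, then $\underline\theta(A)$ and $\overline\theta(A)$ both tend to $\sin45^\circ$.*

*Condition (3) holds for Cauchy noise of scale $s$ whenever $\varepsilon\le0.3s$.*

The optimal basis misstates the ratio of the bright pixels. Each sample then fits one of them, and this choice offers two predictions for the noise in the third pixel. Under (3), that choice is worth more than fitting both bright pixels together.

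***Remark 5.*** Since (3) is strict, it persists when the Cauchy law is conditioned on a sufficiently wide interval $[-b,b]$. With $x=b$, part (a) then applies to bounded non-negative data.

***Remark 6.*** Optimal codes are unbounded on bases of this kind. Take $v=(S,S,2\varepsilon)^T$ with $S>2\varepsilon$, and $w=(1,\delta,2\varepsilon\delta/S)^T$. The code $S/\delta$ costs at most $\rho_\infty$, while every code below $S/(2\delta)$ costs at least $2\rho_\infty$. Since $\|w\|\to1$ as $\delta\to0$, the bound on codes in Lemma 1 of [1] does not hold for all normalized bases. Our proofs do not use that lemma.

## 6 Conclusion

A vanishing excess risk does not make Truncated CauchyNMF recover the true subspace. Under the stated conditions, down-weighting costs at least order $S^{-2}$ in the worst case, truncation costs at least order $S^{-1}$, and tight truncation can cost a constant.

These results concern global minimization, in fixed dimension, with fixed loss parameters. This is also the setting of the generalization bound in [1]. We do not treat the data-driven choice of $\gamma$ and $\varepsilon$ in its algorithm. The examples in Theorems 2 and 4 rely on a large contrast between pixels.

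## References

[1] N. Guan, T. Liu, Y. Zhang, D. Tao, and L. S. Davis, "Truncated Cauchy non-negative matrix factorization," *IEEE TPAMI*, vol. 41, 2019. arXiv:1906.00495.

[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, 1999.

[3] A. B. Hamza and D. J. Brady, "Reconstruction of reflectance spectra using robust nonnegative matrix factorization," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[4] L. Du, X. Li, and Y. D. Shen, "Robust nonnegative matrix factorization via half-quadratic minimization," *ICDM*, 2012.

[5] A. Maurer and M. Pontil, "K-dimensional coding schemes in Hilbert spaces," arXiv:1002.0832.

[6] R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber, and M. Seibert, "Sample complexity of dictionary learning and other matrix factorizations," arXiv:1312.3790.

[7] T. Liu, D. Tao, and D. Xu, "Dimensionality-dependent generalization bounds for k-dimensional coding schemes," arXiv:1601.00238.

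[8] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, 1948.

[9] J. Bai, "Inferential theory for factor models of large dimensions," *Econometrica*, vol. 71, 2003.

[10] M. Chen, I. Fernández-Val, and M. Weidner, "Nonlinear factor models for network and panel data," *J. Econometrics*, vol. 220, 2021.

[11] X. Zhang, "An entropy-adjusted invariant likelihood for incidental parameters," arXiv:2611.31707.

[12] R. H. Zamar, "Robust estimation in the errors-in-variables model," *Biometrika*, vol. 76, 1989.

[13] F. Centofanti, M. Hubert, and P. J. Rousseeuw, "Robust principal components by casewise and cellwise weighting," arXiv:2408.13596.

[14] T. Hilder, D. W. Hogg, A. R. Casey, and H.-W. Rix, "Robust heteroskedastic matrix factorization," arXiv:2607.08081.

[15] G. Stengle and J. E. Yukich, "Some new Vapnik–Chervonenkis classes," *Ann. Statist.*, vol. 17, 1989.

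[16] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[17] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, 1988.

# Supplementary Material

## A Preliminaries and Proof of Lemma 1

The function $g$ is subadditive and 1-Lipschitz, so
$$\rho(\|y\|)\le\Phi(y)\le\|y\|^2,\qquad|\Phi(y)-\Phi(y')|\le\|y-y'\|(\|y\|+\|y'\|).\tag{4}$$

**Proof of Lemma 1.** By concavity, for scalars $x,z$,
$$\rho(x+z)+\rho(x-z)\le2g(x^2+z^2)\le2\rho(x)+2z^2.\tag{5}$$
Sum over the coordinates with a common code, and take the infimum over that code. This gives the first claim.

For the second, put $z=(A-W)h$, so that $\varphi_W(v)=\varphi_W(e+z)$. Since $\varphi_W$ is even and $e$ is symmetric, $E\varphi_W(e+z)=E\varphi_W(e-z)$. Now apply the first claim. ∎

**Lemma 3.** *Let $W$ be a generic $k\times r$ matrix with $k\ge r$.*

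*(a) The infimum $\varphi_W(y)$ is attained at a code with $\|t\|\le C\|y\|$, where $C$ is uniform on compact sets of generic matrices. Hence $\varphi$ is jointly continuous at $(W,y)$.*

*(b) Let $W_\delta$ be $W$ with an extra row $\delta a^T$. Then $\varphi_{W_\delta}(y,y')\to\varphi_W(y)+\rho(y')$ as $\delta\to0$.*

**Proof.** By genericity, for every $t$ at least $k-r+1$ entries of $Wt$ have magnitude at least $c\|t\|$. The code that interpolates the first $r$ entries of $y$ has norm $O(\|y\|)$. It leaves at most $k-r$ non-zero residuals, each $O(\|y\|)$. Since $\rho$ is monotone in $|x|$, no code with $\|t\|>C\|y\|$ is better. This proves (a).

In (b), an optimal code for $W$ gives the upper limit. For the lower limit, take nearly optimal codes and pass to a subsequence. If they are bounded, use continuity. If their norms diverge, their limiting cost is at least $(k-r+1)\rho_\infty$. By interpolation, this is at least $\varphi_W(y)+\rho(y')$. ∎

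## B Proof of Lemma 2

Put $\mu=E\rho(e_1)$, and suppose that $N$ is locally constant on the generic $m\times r$ matrices.

**Step 1: the value of $N$.** Scaling the last row by $\delta\in(0,1]$ preserves genericity, and hence preserves $N$. Lemma 3(b) and dominated convergence give $N(W)=N(W^-)+\mu$, where $W^-$ omits the last row.

Any generic $(m-1)\times r$ matrix, together with its nearby matrices, can be extended generically by one common row. So $N$ is also locally constant in dimension $m-1$. Since $N=0$ for invertible matrices, induction gives
$$N(W)=(k-r)\mu\quad\text{for all generic }k\times r\text{ matrices},\quad r\le k\le m.$$

**Step 2: reduction to rank one.** As an infimum of continuous functions, $\varphi_W(e)$ is upper semicontinuous in $W$. It is dominated by $\Phi(e)$. Approximating $\operatorname{diag}(w,I_{r-1})$ by generic matrices therefore gives
$$N(w)\ge j\mu\quad\text{for all }w\in\mathbb R^{j+1},\quad1\le j\le m-r.\tag{6}$$

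For a hyperplane of $\mathbb R^{r+1}$ with unit normal $\nu$, the error is $\inf\{\Phi(y):\nu^Ty=\nu^Te\}$. One feasible $y$ has at most one non-zero entry and norm at most $\sqrt{r+1}\|e\|$. By (4), no vector of larger norm is better. Compactness now shows that the error is lower semicontinuous in $\nu$. Let normals without zero entries tend to $(1,-1,0,\dots,0)/\sqrt2$. Fatou's lemma gives
$$N((1,1)^T)\le\mu.\tag{7}$$

**Step 3: contradiction under (i).** Put $s=(e_1+e_2)/2$ and $q=(e_1-e_2)/2$. The function $t\mapsto\rho(e_1-t)+\rho(e_2-t)$ is symmetric about $s$ and has a minimizer between $e_1$ and $e_2$. Let $s\pm u$, with $0\le u\le|q|$, be its minimizers closest to $s$.

*Case 1: $u=0$ almost surely.* Since $s$ and $q$ have the same law,
$$N((1,1)^T)=2E\rho(q)=E[\rho(q)+\rho(s)].$$
Subadditivity and concavity give
$$\rho(q)+\rho(s)\ge g\Bigl(\frac{e_1^2+e_2^2}{2}\Bigr)\ge\frac{\rho(e_1)+\rho(e_2)}2.$$
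With positive probability, $\rho(e_1)<e_1^2$ and $|e_2|<|e_1|$. On this event $q,s\ne0$. Equality in the first inequality then forces $g(a)=a$ on $[0,q^2+s^2]$, which makes the second inequality strict. Thus $N((1,1)^T)>\mu$, contradicting (7).

*Case 2: $Eu>0$.* Let $\psi(x)=xg'_+(x^2)$, where $g'_+$ is the right derivative. Concavity gives
$$\rho(x-z)\le\rho(x)-2\psi(x)z+z^2.$$
We have $E\psi(e_3)=0$ by symmetry. Also $E|\psi(e_3)|>0$, because the noise takes arbitrarily small non-zero values. For the basis $(1,1,\delta)^T$, use the code $s+u$ if $\psi(e_3)\ge0$ and $s-u$ otherwise. Then
$$N((1,1,\delta)^T)\le N((1,1)^T)+\mu-2\delta\,Eu\,E|\psi(e_3)|+2\delta^2Ee_1^2.$$
By (7), this is less than $2\mu$ for small $\delta>0$, contradicting (6).

**Step 4: contradiction under (ii).** By Step 3, we may assume $\rho(e_1)=e_1^2$ almost surely. Put $j=m-r$ and $w=(\sqrt j,1,\dots,1)^T\in\mathbb R^{j+1}$. The residual $y=(I-P_w)e$ satisfies
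$$E\|y\|^2=j\mu,\qquad y_1=\frac{e_1}2-\frac1{2\sqrt j}\sum_{i>1}e_i.$$
Fix $b>0$ with $\Pr(e_1\ge b)>0$. With positive probability, $|y_1|\ge b\sqrt j/2$. Since $\rho(x)<x^2$ for all large $|x|$, we get $N(w)\le E\Phi(y)<j\mu$ for large $j$. This contradicts (6). ∎

## C Proof of Theorem 1

By Lemma 2, there is a generic matrix with $N$ non-constant in each of its neighborhoods. Flipping signs of rows and changing the basis of the span preserve both $N$ and genericity. After suitable flips, the span contains a positive vector and so has a positive basis. Hence there is a closed ball $\mathcal B$ of positive generic matrices on whose interior $N$ is not constant.

Put $J(W,Y)=E\varphi_W(e+Yh)$. It is even in $Y$, and $J(W,0)=N(W)$. Lemma 3(a), (4) and (5) give a constant $K$ such that, on $\mathcal B\times\{\|Y\|\le1\}$, the function $J$ is $K$-Lipschitz in each argument and
$$\tfrac12\sum_\pm J(W\pm Z,Y)\le J(W,Y)+K\|Z\|^2,\tag{8}$$
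$$\tfrac12\sum_\pm J(W,Y\pm Z)\le J(W,Y)+K\|Z\|^2.\tag{9}$$

**Step 1: a descent direction.** Choose a segment in the interior of $\mathcal B$, with unit direction $U$, along which the average slope of $N$ is less than $-4\Delta$ for some $\Delta>0$. Divide it into equal pieces of length $\eta_0\le\Delta/K$, with $\eta_0$ smaller than the distance from the segment to the boundary of $\mathcal B$. The endpoint $W^\circ$ of some piece satisfies
$$N(W^\circ)-N(W^\circ-\eta_0U)<-4\Delta\eta_0.$$
This inequality also holds on a neighborhood of that endpoint, which is the open set in the theorem.

For all sufficiently small $Y$, we get $J(W^\circ,Y)-J(W^\circ-\eta_0U,Y)\le-3\Delta\eta_0$. By (8), the function $a\mapsto J(W^\circ+aU,Y)-Ka^2$ is concave. Comparing its slopes on $[-\eta_0,0]$ and $[0,\eta]$ gives
$$J(W^\circ+\eta U,Y)\le J(W^\circ,Y)-\Delta\eta,\qquad0<\eta\le\eta_0.\tag{10}$$

**Step 2: improving every nearby basis.** Let $A=TW^\circ$, and let $W\ge0$ satisfy $d(A,W)\le c/T^2$. For large $T$, its span has the basis $P_WW^\circ=W^\circ-D$, with $\|D\|\le c\|W^\circ\|/T^2$. Put $Y=TD=O(1/T)$. Dropping the sign constraint on the code gives
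$$R(W)\ge J(W^\circ-D,Y)\ge J(W^\circ,Y)-K\|D\|.$$

Put $\eta=\Delta/(2KT^2)$, and consider the positive matrices $W_\pm=W^\circ+\eta U\mp D$. We have $E\varphi_{W_\pm}(v)=J(W_\pm,\pm Y-T\eta U)$. The Lipschitz bound, evenness, (9) and (10) give
$$\begin{aligned}
\tfrac12\sum_\pm E\varphi_{W_\pm}(v)&\le J(W^\circ+\eta U,Y)+KT^2\eta^2+K\|D\|\\
&\le R(W)-\frac{\Delta^2}{4KT^2}+2K\|D\|.
\end{aligned}$$
For small enough $c$, this is at most $R(W)-\Delta^2/(8KT^2)$.

**Step 3: restoring the sign constraint.** By Lemma 3(a), $W_\pm$ has an optimal unconstrained code $Th+t$ with $\|t\|\le C(\|e\|+1)$. This code is non-negative if $\|t\|\le T$. Otherwise use the code $Th$, which costs at most $(\|e\|+1)^2$. Thus
$$R(W_\pm)-E\varphi_{W_\pm}(v)\le E\bigl[(\|e\|+1)^2;\ C(\|e\|+1)>T\bigr]=o(T^{-2}),$$
by the fourth-moment assumption.

For large $T$, every $W$ with $d(A,W)\le c/T^2$ therefore has excess risk at least $\Delta^2/(16KT^2)$. A minimizing sequence eventually avoids all such $W$. ∎

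## D Proof of Theorem 2

Put $k=m-r$, and take $b>0$ by symmetry. Let $e'$ be the last $k$ entries of $e$, and write $W_X=\binom{SI_r}{X}$. Let $\mathcal X$ be the open set of positive $k\times r$ matrices whose square submatrices are all invertible. For $X\in\mathcal X$, define
$$F_X(y)=\min_{I\subseteq\{1,\dots,r\},\ |I|<k}\bigl\{|I|\rho_\infty+\varphi_{X_I}(y)\bigr\},$$
where $X_I$ consists of the columns in $I$ and $\varphi_{X_\emptyset}=\Phi$. The set $I$ records which bright pixels are abandoned.

Put $G(X,Y)=EF_X(e'+Yh)$ and $M(X)=G(X,0)$. By Lemma 3(a) and bounded convergence, $G$ is continuous. Also $M(\lambda X)=M(X)$ for $\lambda>0$. The proof of Lemma 1 applies to $F_X$ and gives
$$G(X,Y)\le M(X)+4r\|Y\|^2.\tag{11}$$

**Step 1: the limiting risk.** Fix $X^\circ$. We claim that if $S\to\infty$ and $X_S\to X\in\mathcal X$, then
$$\liminf E\varphi_{W_{X_S}}(v)\ge G(X,X^\circ-X).\tag{12}$$
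Fix $e$ and $h$, and write nearly optimal codes as $h+t$. The first $r$ residuals are $e_i-St_i$. Along a subsequence, each $|St_i|$ is either bounded or tends to infinity. Let $I$ be the set of indices of the second kind.

The first $r$ entries cost at least $|I|\rho_\infty-o(1)$. If $|I|\ge k$, this suffices because $F_X\le k\rho_\infty$. Otherwise, since $t_i\to0$ for $i\notin I$, Lemma 3(a) shows that the remaining entries cost at least $\varphi_{X_I}(e'+(X^\circ-X)h)-o(1)$. Fatou's lemma proves (12).

**Step 2: $M$ is not constant.** Let $X_1$ be the Vandermonde matrix with entries $i^{j-1}$. All its minors are positive, and its first column is $\mathbf 1$. Put $\mu=E\rho(e_1)$ and
$$B=E\min\{\Phi(e'),\ \rho_\infty+\Phi(e'-b\mathbf 1)\}.$$
Since $k\rho(b)>\rho_\infty$, the second term is strictly smaller when $e'$ is near $b\mathbf 1$. That event has positive probability, so $M(X_1)\le B<k\mu$.

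Now multiply the rows of $X_1$ by positive factors. Send the factors of rows $k,k-1,\dots,2$ to zero, in this order. By Lemma 3(b), the iterated limit of $\varphi_{X_I}(y)$ is
$$\sum_{i>|I|}\rho(y_i)\ge\Phi(y)-|I|\rho_\infty.$$
So the iterated limit of $F_X$ is $\Phi$, and that of $M$ is $k\mu$. Some positive row scaling $X_0$ of $X_1$ therefore satisfies $M(X_0)>B$. The segment $X_a=(1-a)X_0+aX_1$ consists of positive row scalings of $X_1$, so it lies in $\mathcal X$.

**Step 3: a better basis.** We find $X^\circ,X'\in\mathcal X$ such that
$$\limsup_{S\to\infty}R(W_{X'})<M(X^\circ).\tag{13}$$

*Arbitrary noise.* Take $X^\circ=\lambda X_0$ and $X'=\lambda X_1$. Use the better of two codes $h+t$. The first has $t_i=e_i/S$ for all $i$. The second is the same except that $t_1=b/\lambda$. Both are non-negative with probability tending to one, and the loss is bounded. With $y=e'+\lambda(X_0-X_1)h$, we get
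$$\limsup R(W_{X'})\le E\min\{\Phi(y),\ \rho_\infty+\Phi(y-b\mathbf 1)\}.$$
The right side tends to $B$ as $\lambda\to0$. So (13) holds for a small fixed $\lambda$.

*Bounded noise and non-negative samples.* Choose $\lambda$ large, and then an integer $\ell$ much larger. For some $j<\ell$, the matrices $X^\circ=\lambda X_{j/\ell}$ and $X'=\lambda X_{(j+1)/\ell}$ satisfy
$$M(X^\circ)-M(X')\ge\frac{M(X_0)-M(X_1)}{\ell}>4r\|X^\circ-X'\|^2,$$
because the last term is $O(\lambda^2/\ell^2)$. We may also assume $\|X^\circ-X'\|\le1$. By (11), $G(X',X^\circ-X')<M(X^\circ)$.

Let $I$ and $t_I$ attain $F_{X'}(e'+(X^\circ-X')h)$. By Lemma 3(a), we can take $\|t_I\|\le C/\lambda\le1$. Set $t_i=e_i/S$ for $i\notin I$. For large $S$, the code $h+t$ is non-negative, and its expected cost is at most $G(X',X^\circ-X')+o(1)$. This proves (13). For large $\lambda$ and $S$, all samples are non-negative.

**Step 4: excluding nearby subspaces.** By (13) and continuity, there is $c>0$ such that the ball $\|X-X^\circ\|\le3c$ lies in $\mathcal X$ and $G(X,X^\circ-X)$ exceeds the left side of (13) by a fixed margin on it. By (12) and compactness, for large $S$ the value $E\varphi_{W_X}(v)$ exceeds $R(W_{X'})$ by a fixed margin throughout the ball.

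Suppose $d(A,W)\le c/S$. For large $S$, we have $P_WA=A-\binom{D_1}{D_2}$ with $\|D_1\|,\|D_2\|\le2c$. Thus $W$ has the same span as $W_X$, where
$$X=(X^\circ-D_2)(I_r-D_1/S)^{-1}$$
lies in the ball. Since $R(W)\ge E\varphi_{W_X}(v)$, a minimizing sequence eventually avoids all such $W$. ∎

## E Proof of Theorem 3

Put $Z=(I-P_W)A$ and $d=d(A,W)$. Then $\|Z\|\ge Sd$. Since $Ehh^T$ is positive definite, $E\|Zh\|^2\ge cS^2d^2$.

**(a)** The true code gives $R(A)\le mE\rho(e_1)$. Let $z$ be a top right singular vector of $Z$. By (4),
$$R(W)\ge E\rho\bigl((\|Z\|\,|z^Th|-\|e\|)_+\bigr).$$
By compactness and the assumption on $h$, $\sup_{\|z\|=1}\Pr(|z^Th|\le\delta)\to0$ as $\delta\to0$. So the right side tends to $\rho_\infty$ as $\|Z\|\to\infty$, uniformly in $z$. Every minimizing sequence eventually has $\|Z\|\le C$, and hence $d\le C/S$.

**(b)** First let $\rho''>0$. Then $\rho_\infty=\infty$, so by (a) we may assume $\|Z\|\le C$ and that $W$ has rank $r$. An optimal residual $p$ for $\varphi_W(y)$ satisfies
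$$\rho(\|p\|)\le\Phi(y)\le m\rho(\|y\|)\le\rho(m\|y\|),$$
and hence $\|p\|\le m\|y\|$. In particular, the best fit to $e$ in any subspace has norm at most $(m+1)\|e\|$.

Project the best fit in the span of $W$ onto the span of $A$. This moves it by at most $(m+1)d\|e\|$, so (4) gives $N(A)\le N(W)+Cd$. For the basis $A$, the optimal unconstrained code differs from $h$ by at most $(m+1)\|e\|/S$. As in Step 3 of Section C, it follows that $R(A)\le N(A)+o(S^{-2})$.

Next put $y=Zh$, and let $p_\pm$ be optimal residuals for $\varphi_W(e\pm y)$. Their average $\bar p$ is a feasible residual for $e$. Their half-difference has norm at least $\|y\|$, because $y$ is orthogonal to the span of $W$. We have
$$\tfrac12\sum_\pm\varphi_W(e\pm y)-\varphi_W(e)\ge\tfrac12\sum_\pm\Phi(p_\pm)-\Phi(\bar p)\ge0.$$
On an event $\{\|e\|\le C\}$ of positive probability, $p_\pm$ lie in a fixed ball. There $\Phi$ is strongly convex, so the middle expression is at least $c\|y\|^2$. Taking expectations and using symmetry gives $R(W)\ge N(W)+cS^2d^2$.

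Every limit point $d$ along a minimizing sequence thus satisfies $cS^2d^2\le Cd+o(S^{-2})$. Hence $d=O(S^{-2})$.

Now let $\rho$ be the untruncated Cauchy loss with $\gamma\ge1$, and let the noise be bounded. Since $\ln(1+x^2)\le\rho(x)\le x^2$, the bound $\|Z\|\le C$ is uniform in $\gamma$. By (4), all optimal residuals used above then lie in a ball whose radius does not depend on $\gamma$. If $\gamma$ exceeds that radius, $\Phi$ is strongly convex on the ball, and the same argument applies.

**(c)** We have $R(W)\ge(m-r)Ee_1^2+E\|Zh\|^2$. The least-squares code for $A$ is non-negative whenever $\|e\|\le S$, so
$$R(A)\le(m-r)Ee_1^2+E\bigl[\|e\|^2;\ \|e\|>S\bigr].$$
Therefore $cS^2\overline\theta(A)^2\le E[\|e\|^2;\ \|e\|>S]$. The right side is $o(S^{-2})$, and is zero for bounded noise and large $S$. ∎

## F Proof of Theorem 4

Rescale the loss so that $\rho_\infty=1$, and set $\rho(\pm\infty)=1$. The function $\kappa=1-\rho$ vanishes outside $(-\varepsilon,\varepsilon)$. For $y_1,y_2\in[0,\infty]$, define the continuous function
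$$Q(y_1,y_2)=1+E\min_{j=1,2}\rho(x+e_3-y_j),$$
and let $Q_*$ be its minimum.

**Upper bound on the optimum.** For positive finite $y_1,y_2$, take $w=(S/y_1,S/y_2,1)^T$. The code $y_j(1+e_j/S)$ fits pixel $j$ exactly, tends to $y_j$, and is non-negative with probability tending to one. Using the better of these two codes shows that $\limsup_S\inf R\le Q_*$. Since $\kappa(z)\kappa(z-2\varepsilon)=0$ for all $z$,
$$Q_*\le Q(x,x+2\varepsilon)=E\rho(e_1)+E\rho(e_1-2\varepsilon).\tag{14}$$

**Proof of (a).** Let $S\to\infty$ along any sequence, and let $w=w(S)\ge0$ have excess risk tending to zero. Pass to a subsequence on which $Sw_3/w_j\to y_j\in[0,\infty]$ for $j=1,2$, reading the ratio as $\infty$ if $w_j=0$.

Fix $e$. A code $t$ that fits pixel $j\in\{1,2\}$ within $\varepsilon$ satisfies $tw_j=S+O(1)$, so $tw_3\to y_j$. A code that fits neither bright pixel within $\varepsilon$ costs at least $2$.

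Suppose $w_1/w_2\to1$ along a further subsequence. Then $y_1=y_2$. Let $\nu$ be a unit normal to $(w_1,w_2)$, with $\nu\to(1,-1)/\sqrt2$. By (4), the bright pixels cost at least $\rho(S(\nu_1+\nu_2)+\nu_1e_1+\nu_2e_2)$. Therefore
$$f_w(v)\ge\rho\bigl(S(\nu_1+\nu_2)+\nu_1e_1+\nu_2e_2\bigr)+\rho(x+e_3-y_1)-o(1).$$
This also covers codes that fit neither bright pixel, because the two terms sum to at most $2$.

By Wintner's theorem [17], a sum of independent symmetric unimodal variables is symmetric unimodal. Shifting such a variable cannot increase the probability of a centered interval, so it cannot decrease the expected loss. Bounded convergence gives
$$\liminf R(w)\ge E\rho\bigl((e_1-e_2)/\sqrt2\bigr)+E\rho(e_1).$$
By (3) and (14), this exceeds $Q_*$, a contradiction. Since $d(A,w)\to0$ would force $w_1/w_2\to1$, part (a) follows.

**Proof of (b).** No subsequence has $w_1/w_2\to1$. So for fixed $e$ and large $S$, no code fits both bright pixels within $\varepsilon$. Fatou's lemma gives $\liminf R(w)\ge Q(y_1,y_2)$, and thus $(y_1,y_2)$ minimizes $Q$. Assume $y_1\le y_2$ by symmetry.

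By (3) and (14), $Q_*<1+E\rho(e_1)$. This excludes $y_1=y_2$ and $y_2=\infty$, because in both cases $Q=1+E\rho(e_3-y_1)$.

Suppose $y_1>0$, and subtract $y_1$ from both centers. For $0<a<1$, the set $\{z:\max_j\kappa(z-y_j)>a\}$ is one interval or two disjoint intervals. The center of each interval moves toward zero without crossing it. Since $p$ is strictly decreasing, the probability of the set strictly increases. Integrating over $a$ shows that $Q$ strictly decreases, a contradiction.

Hence $0=y_1<y_2<\infty$. It follows that $w_2/w_1\to0$ and $w_3/w_2\to0$, so $w/\|w\|\to(1,0,0)^T$. Every subsequential limit of $w/\|w\|$ is therefore $(1,0,0)^T$ or $(0,1,0)^T$. Both make an angle of $45^\circ$ with $A$.

**Cauchy noise.** By scaling, take $s=1$. Then $(e_1-e_2)/\sqrt2$ is Cauchy with scale $\sqrt2$. Since $\kappa$ is even and $a\mapsto1/(1+a)$ is convex,
$$E\kappa(e_1-2\varepsilon)\ge\frac1\pi\int_{-\varepsilon}^{\varepsilon}\frac{\kappa(z)\,dz}{1+z^2+4\varepsilon^2},\qquad
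E\kappa\Bigl(\frac{e_1-e_2}{\sqrt2}\Bigr)=\frac1\pi\int_{-\varepsilon}^{\varepsilon}\frac{\sqrt2\,\kappa(z)\,dz}{2+z^2}.$$
The first integral is strictly larger if $(5\sqrt2-1)\varepsilon^2<2-\sqrt2$. This holds for $\varepsilon\le0.3$, which proves (3). ∎
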